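\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Corollary}[theorem]{Corollary}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{Example}[theorem]{Example}

\newcommand{\Pf}{P^{\mathrm f}}
\newcommand{\Ps}{P_{\mathrm s}}
\newcommand{\Ks}{K_{\mathrm s}}
\newcommand{\As}{A_{\mathrm s}}
\newcommand{\Pa}{P_{\mathrm a}}
\newcommand{\Aa}{A_{\mathrm a}}
\newcommand{\bPs}{\bar P_{\mathrm s}}
\newcommand{\bKs}{\bar K_{\mathrm s}}
\newcommand{\Ric}{\mathcal R}

\begin{document}

\title{A Convexity Proof of Stabilization by Terminal Costs in Strictly
Pre-Dissipative Linear Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For unconstrained discrete-time linear quadratic problems that are
controllable and strictly pre-dissipative in state and input, Zanon and
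Gr\"une showed that receding horizon control with a sufficiently long horizon
is stabilizing if the terminal cost matrix strictly exceeds the stabilizing
solution of the reverse algebraic Riccati equation. We give a short,
self-contained proof: a convex combination of two storage functions makes the
stage cost and the terminal cost positive definite at the same time. In the
same setting, we show that their condition is also necessary for the Riccati
iteration to be well posed and to converge to the stabilizing solution.
\end{abstract}

\section{Introduction}

A receding horizon controller repeatedly minimizes a finite-horizon cost from
the measured state and applies the first input of the
minimizer~\cite{Rawlings2017,Gruene2017}. When the stage cost is not positive
definite, the stability analysis usually rests on a strict form of Willems'
dissipativity~\cite{Willems1972}. A storage function is used to ``rotate'' the
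stage cost into a positive definite one, and the same function is added to the
terminal cost so that the minimizers do not change~\cite{Amrit2011}.

In linear quadratic problems the storage function may be unbounded from
below~\cite{Damm2014}, in which case one speaks of strict
\emph{pre}-dissipativity~\cite{Gruene2018}. The closed loop can then be
unstable for every horizon. Zanon and Gr\"une~\cite{ZG} identified terminal
costs that prevent this. Their main result concerns unconstrained,
controllable problems that are strictly pre-dissipative in state and input.
Suppose the terminal cost matrix satisfies $\Pf\succ\bPs$, where $\bPs$ is the
stabilizing solution of the reverse algebraic Riccati equation. Then the
infinite-horizon problem is solved by the stabilizing Riccati feedback, and
the receding horizon feedback is stabilizing for all sufficiently long
horizons \cite[Theorems IV.7 and IV.9]{ZG}. Their proof studies the set of
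solutions of the Riccati equation, treats the case in which an antistabilizing
solution exists, and reaches the remaining case by perturbing the cost.

The obstacle is that a storage function which makes the stage cost positive
definite may leave the terminal cost indefinite. The storage matrix $-\bPs$
has the opposite defect: it makes the terminal cost positive definite, but the
stage cost only positive semidefinite. In this paper we observe that a
suitable convex combination of the two has neither defect. The result then
follows from the elementary theory for positive definite costs, with no case
distinction and no perturbation of the problem. We include a proof of that
elementary part as well, so that no result on Riccati equations has to be
quoted.

Section~\ref{sec:statement} fixes the setting, and
Section~\ref{sec:preliminary} proves the two lemmas we need. The main result
and a converse follow in Section~\ref{sec:main}. We compare the argument with
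earlier ones in Section~\ref{sec:known}, work through two examples in
Section~\ref{sec:examples}, and conclude in Section~\ref{sec:conclusions}.

\section{Problem Statement}
\label{sec:statement}

For a symmetric, possibly indefinite matrix $M$ we write
$\|v\|_M^2:=v^\top Mv$. The system and the stage cost are
\begin{align}
  x_{k+1}&=Ax_k+Bu_k, \label{eq:system}\\
  \ell(x,u)&=\begin{bmatrix}x\\u\end{bmatrix}^\top
  H\begin{bmatrix}x\\u\end{bmatrix},\qquad
  H=\begin{bmatrix}Q&S^\top\\S&R\end{bmatrix}, \nonumber
\end{align}
with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$ and $H$ symmetric. We
abbreviate $x_+:=Ax+Bu$. Given a symmetric matrix $\Pf$, the receding horizon
controller minimizes
\begin{equation}
  \label{eq:cost}
  J_N:=\sum_{k=0}^{N-1}\ell(x_k,u_k)+\|x_N\|_{\Pf}^2
\end{equation}
subject to \eqref{eq:system}, with $x_0$ the current state, and applies $u_0$.
As in the analysis of~\cite{ZG}, there are no other constraints. The
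infinite-horizon problem is
\begin{equation}
  \label{eq:lqr}
  \min_{u_0,u_1,\ldots}\ \liminf_{N\to\infty}J_N .
\end{equation}
The lower limit assigns a cost to every input sequence. The limit itself will
exist for the minimizer, so our results also hold with $\lim$ or $\limsup$
in~\eqref{eq:lqr}.

For symmetric $P$ such that $R_P:=R+B^\top PB$ is invertible, let
\begin{align*}
  K(P)&:=R_P^{-1}(S+B^\top PA),\\
  \Ric(P)&:=Q+A^\top PA-(S^\top+A^\top PB)K(P).
\end{align*}
Completing the square in $u$ gives
\begin{equation}
  \label{eq:square}
  \ell(x,u)+\|x_+\|_P^2=\|x\|_{\Ric(P)}^2+\|u+K(P)x\|_{R_P}^2 .
\end{equation}
We call the Riccati iteration
\begin{equation}
  \label{eq:iteration}
  P_0=\Pf,\quad P_{n+1}=\Ric(P_n),\quad K_{n+1}=K(P_n)
\end{equation}
\emph{well posed} if $R_{P_n}\succ0$ for all $n\ge0$. In that case, summing
\eqref{eq:square} with $P=P_{N-1-k}$ over $k$ shows that $J_N$ has a unique
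minimizer, that its minimum is $\|x_0\|_{P_N}^2$, and that the receding
horizon feedback is $u=-K_Nx$.

The discrete algebraic Riccati equation (DARE) is $P=\Ric(P)$, with $P$
symmetric. A solution is \emph{stabilizing} if $A-BK(P)$ is Schur stable, and
\emph{antistabilizing} if all eigenvalues of this matrix have modulus greater
than one. For any solution $P$ and any trajectory, summing \eqref{eq:square}
yields
\begin{multline}
  \label{eq:sum}
  \sum_{k=0}^{n-1}\ell(x_k,u_k)+\|x_n\|_P^2\\
  =\|x_0\|_P^2+\sum_{k=0}^{n-1}\|u_k+K(P)x_k\|_{R_P}^2 .
\end{multline}

\begin{Example}[{\cite{Damm2014,ZG}}]
\label{ex:scalar}
Let $x_+=2x+u$ and $\ell(x,u)=u^2$. Then $\Ric(P)=4P/(1+P)$, and $P=3$ is a
stabilizing solution. For $\Pf=0$, however, $P_N=0$ and $K_N=0$ for all $N$,
so no horizon stabilizes the system. \hfill$\square$
\end{Example}

\section{Preliminary Results}
\label{sec:preliminary}

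The facts in this section are known. We prove them in the form in which they
will be used.

\subsection{Cost Rotation}

For symmetric $\Lambda$, the rotated stage cost is
\begin{equation*}
  L_\Lambda(x,u):=\ell(x,u)+\|x\|_\Lambda^2-\|x_+\|_\Lambda^2 .
\end{equation*}
Let $H_\Lambda$ be the symmetric matrix of this quadratic form in $(x,u)$. It
is an \emph{affine} function of $\Lambda$.

\begin{Definition}
The problem is \emph{strictly pre-dissipative} if $H_\Lambda\succ0$ for some
symmetric $\Lambda$.
\end{Definition}

This is the standing assumption of~\cite{ZG}, where its full name is quadratic
strict $(x,u)$-pre-dissipativity.

Replacing $(H,P)$ by $(H_\Lambda,P+\Lambda)$ adds $\|x\|_\Lambda^2$ to the
left-hand side of \eqref{eq:square}. It therefore leaves $R_P$ and $K(P)$
unchanged and adds $\Lambda$ to $\Ric(P)$. Thus rotation shifts all Riccati
iterates and all DARE solutions by $\Lambda$, and preserves their feedbacks.

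\subsection{Convergence of the Cost-to-Go for Definite Costs}

Up to a rotation, the next lemma and its proof are textbook material, see,
e.g.,~\cite{Bertsekas2017}.

\begin{Lemma}
\label{lem:definite}
Let $(A,B)$ be stabilizable and $H_\Lambda\succ0$. Then the DARE has exactly
one stabilizing solution $\Ps$, and it satisfies $\Ps+\Lambda\succ0$ and
$R_{\Ps}\succ0$. If $\Pf+\Lambda\succeq0$, then \eqref{eq:iteration} is well
posed and $P_n\to\Ps$.
\end{Lemma}
\begin{IEEEproof}
After rotating we may assume $\Lambda=0$ and $H\succ0$. For $P\succeq0$ we
have $R_P\succ0$, so \eqref{eq:square} gives
\[
  \|x\|_{\Ric(P)}^2=\min_u\,\bigl(\ell(x,u)+\|x_+\|_P^2\bigr).
\]
Hence $\Ric$ maps the positive semidefinite cone into itself and preserves the
order there. In particular, \eqref{eq:iteration} is well posed for
$\Pf\succeq0$.

The iterates $Z_n:=\Ric^n(0)$ are thus nondecreasing. They are bounded, since
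$\|x\|_{Z_n}^2$ is at most the total stage cost of a fixed stabilizing
feedback. Their limit $\Ps\succeq0$ solves the DARE by continuity. Put
$\Ks:=K(\Ps)$ and $\As:=A-B\Ks$. By \eqref{eq:square},
\[
  \|x\|_{\Ps}^2-\|\As x\|_{\Ps}^2=\ell(x,-\Ks x)>0\quad\text{for }x\neq0 .
\]
So $\Ps\succ0$, and $\As$ is Schur stable by Lyapunov's criterion.

For any $\Pf\succeq0$ we have
\[
  Z_n\preceq P_n\preceq\Ps+(\As^n)^\top(\Pf-\Ps)\As^n .
\]
The first inequality holds because $\Ric$ preserves the order. The second
holds because, by \eqref{eq:sum}, its right-hand side is the matrix of the
cost $J_n$ under the feedback $u=-\Ks x$. Both bounds tend to $\Ps$, so
$P_n\to\Ps$.

Finally, let $P$ be any stabilizing solution. Along its closed loop,
\eqref{eq:sum} gives $\|x_0\|_P^2=\sum_{k\ge0}\ell(x_k,u_k)\ge0$. We may
therefore take $\Pf=P$, and the constant sequence $P_n=P$ converges to $\Ps$.
Hence $P=\Ps$.
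\end{IEEEproof}

We keep the notation $\Ks$ and $\As$. By uniqueness, $\Ps$, $\Ks$ and $\As$ do
not depend on which $\Lambda$ is used in the lemma.

\subsection{The Reverse Riccati Equation}

Let $(A,B)$ be controllable. As in~\cite{ZG}, fix $\hat K$ such that
$A-B\hat K$ is invertible; if $A$ is invertible, one can take $\hat K=0$. Put
\[
  \bar A:=(A-B\hat K)^{-1},\quad \bar B:=\bar AB,\quad w:=-(u+\hat Kx).
\]
The equation $x_+=Ax+Bu$ is then equivalent to
\begin{equation}
  \label{eq:reverse}
  x=\bar Ax_++\bar Bw,
\end{equation}
and $(x,u)\mapsto(x_+,w)$ is a linear bijection. We read \eqref{eq:reverse} as
a system with state $x_+$, input $w$ and successor state $x$. Let $\bar H$ be
the symmetric matrix of $-\ell(x,u)$ in the variables $(x_+,w)$. The
\emph{reverse} DARE (RDARE) is the DARE for the data $(\bar A,\bar B,\bar H)$.
For $\hat K=0$, substitution gives the blocks
\begin{gather*}
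  \bar Q=-\bar A^\top Q\bar A,\qquad \bar S=S\bar A-\bar B^\top Q\bar A,\\
  \bar R=-R+S\bar B+\bar B^\top S^\top-\bar B^\top Q\bar B,
\end{gather*}
so this is the RDARE of~\cite{ZG}. For $\hat K\ne0$ it is the RDARE of the
pre-stabilized problem used there.

The next lemma contains \cite[Lemma III.11 and Theorem III.15]{ZG}. It is
Lemma~\ref{lem:definite} read backwards in time.

\begin{Lemma}
\label{lem:reverse}
Let $(A,B)$ be controllable and $H_\Lambda\succ0$. Then the RDARE has exactly
one stabilizing solution $\bPs$, and $\bPs\prec-\Lambda$. With $\bKs$ the
associated feedback matrix, there is $M\succ0$ such that
\begin{equation}
  \label{eq:reverse_square}
  L_{-\bPs}(x,u)=\|w+\bKs x_+\|_M^2 .
\end{equation}
In particular, $H_{-\bPs}\succeq0$.
\end{Lemma}
\begin{IEEEproof}
System \eqref{eq:reverse} is controllable, because its trajectories are those
of \eqref{eq:system} in reverse order. Give it the stage cost $\ell(x,u)$,
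whose matrix is $-\bar H$. Rotating this cost by $-\Lambda$ along
\eqref{eq:reverse} yields
\[
  \ell(x,u)-\|x_+\|_\Lambda^2+\|x\|_\Lambda^2=L_\Lambda(x,u),
\]
which is positive definite. By Lemma~\ref{lem:definite}, the DARE for
$(\bar A,\bar B,-\bar H)$ has exactly one stabilizing solution
$X$, we have $X\succ\Lambda$, and \eqref{eq:square} for these data reads
\[
  \ell(x,u)+\|x\|_X^2=\|x_+\|_X^2+\|w+\bKs x_+\|_M^2,\quad M\succ0 .
\]
Negating the cost matrix of a DARE negates its solutions and preserves their
feedbacks. Hence $\bPs=-X$, and the last identity is
\eqref{eq:reverse_square}.
\end{IEEEproof}

\section{Stabilizing Terminal Costs}
\label{sec:main}

We first show that a positive semidefinite rotation of the stage cost is
enough, which gives the main result. The second subsection, on which that
proof does not depend, adds two special cases and a converse.

\subsection{The Main Result}

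\begin{theorem}
\label{thm:semidefinite}
Let $(A,B)$ be stabilizable and the problem strictly pre-dissipative. Suppose
that some symmetric $\Lambda_0$ satisfies $H_{\Lambda_0}\succeq0$ and
$\Pf+\Lambda_0\succ0$. Then:
\begin{itemize}
\item[(i)] The iteration \eqref{eq:iteration} is well posed, $P_N\to\Ps$ and
$K_N\to\Ks$.
\item[(ii)] For all sufficiently large $N$, the origin is globally
exponentially stable under the receding horizon feedback.
\item[(iii)] Problem \eqref{eq:lqr} has the value $x_0^\top\Ps x_0$, and its
only minimizer is given by the stabilizing feedback $u_k=-\Ks x_k$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Choose $\Lambda_1$ with $H_{\Lambda_1}\succ0$ and put
$\Lambda_t:=(1-t)\Lambda_0+t\Lambda_1$. For sufficiently small $t\in(0,1)$,
\begin{equation}
  \label{eq:convex}
  H_{\Lambda_t}=(1-t)H_{\Lambda_0}+tH_{\Lambda_1}\succ0,\quad
  \Pf+\Lambda_t\succ0 .
\end{equation}
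Lemma~\ref{lem:definite} with $\Lambda=\Lambda_t$, together with the
continuity of $K(\cdot)$ at $\Ps$, gives (i). Then $A-BK_N\to\As$, and (ii)
follows because the Schur stable matrices form an open set.

For (iii), take any input sequence and any $n$. For $N\ge n$,
\[
  J_N\ge\sum_{k=0}^{n-1}\ell(x_k,u_k)+\|x_n\|_{P_{N-n}}^2 .
\]
Letting $N\to\infty$ and using (i) and \eqref{eq:sum}, we obtain
\[
  \liminf_{N\to\infty}J_N\ge\|x_0\|_{\Ps}^2
  +\sum_{k=0}^{n-1}\|u_k+\Ks x_k\|_{R_{\Ps}}^2 .
\]
Since $R_{\Ps}\succ0$, a sequence that deviates from $u_k=-\Ks x_k$ at some
time costs more than $\|x_0\|_{\Ps}^2$. For the feedback itself,
\eqref{eq:sum} gives
$J_N=\|x_0\|_{\Ps}^2+\|\As^Nx_0\|_{\Pf-\Ps}^2\to\|x_0\|_{\Ps}^2$.
\end{IEEEproof}

\begin{theorem}[{\cite[Theorems IV.7 and IV.9]{ZG}}]
\label{thm:main}
Let $(A,B)$ be controllable and the problem strictly pre-dissipative. Then the
DARE and the RDARE have unique stabilizing solutions $\Ps$ and $\bPs$, and
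(i)--(iii) hold for every $\Pf\succ\bPs$.
\end{theorem}
\begin{IEEEproof}
Lemmas~\ref{lem:definite} and~\ref{lem:reverse} provide the two solutions and
$H_{-\bPs}\succeq0$. Apply Theorem~\ref{thm:semidefinite} with
$\Lambda_0=-\bPs$.
\end{IEEEproof}

\subsection{Special Cases and a Converse}

The two intermediate theorems of~\cite{ZG} are now consequences.

\begin{Corollary}[{\cite[Theorems IV.2 and IV.3]{ZG}}]
Let $(A,B)$ be stabilizable and the problem strictly pre-dissipative. Then
(i)--(iii) hold if $H\succeq0$ and $\Pf\succ0$. They also hold if the DARE has
an antistabilizing solution $\Pa$ and $\Pf\succ\Pa$.
\end{Corollary}
\begin{IEEEproof}
The first claim is Theorem~\ref{thm:semidefinite} with $\Lambda_0=0$.

For the second, put $\Aa:=A-BK(\Pa)$. An uncontrollable eigenvalue of $A$
would be an eigenvalue of both $\As$ and $\Aa$, so $(A,B)$ is controllable. By
Theorem~\ref{thm:main} it suffices to show that $D:=\Pa-\bPs$ vanishes. By
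\eqref{eq:square}, the kernel of $H_{-\Pa}$ contains every
$\xi=(x,-K(\Pa)x)$. By \eqref{eq:reverse_square}, the kernel of $H_{-\bPs}$
contains every $\xi'=(x',u')$ with $w'=-\bKs x'_+$. For such $\xi'$ we have
$x'=Fx'_+$, where $F:=\bar A-\bar B\bKs$. Therefore
\[
  0=\xi^\top(H_{-\bPs}-H_{-\Pa})\xi'=x^\top(DF-\Aa^\top D)x'_+
\]
for all $x$ and $x'_+$. So $D=(\Aa^{-\top})^nDF^n$ for all $n$. As $\Aa^{-1}$
and $F$ are Schur stable, $D=0$.
\end{IEEEproof}

No general statement is made in~\cite{ZG} for the case that $\Pf-\bPs$ is
positive semidefinite and singular. The next result settles this case as far
as convergence of a well-posed iteration is concerned. It makes no claim on
the stability of $A-BK_N$ when $\Pf\not\succ\bPs$.

\begin{theorem}
\label{thm:converse}
Let $(A,B)$ be controllable and the problem strictly pre-dissipative. The
following are equivalent:
\begin{itemize}
\item[(a)] $\Pf\succ\bPs$;
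\item[(b)] $H_\Lambda\succ0$ and $\Pf+\Lambda\succeq0$ for some symmetric
$\Lambda$;
\item[(c)] the iteration \eqref{eq:iteration} is well posed and $P_n\to\Ps$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:convex} with $\Lambda_0=-\bPs$, (a) implies (b). By
Lemma~\ref{lem:definite}, (b) implies (c).

Assume (c). For any $\Lambda$ with $H_\Lambda\succ0$, the two lemmas give
$\Ps\succ-\Lambda\succ\bPs$, so $P_n\succ\bPs$ for large $n$. It remains to
show that $P_{n+1}\succ\bPs$ implies $P_n\succ\bPs$. Given $x_+\ne0$, the
choice $w=-\bKs x_+$ determines a pair $(x,u)\ne0$ with $L_{-\bPs}(x,u)=0$.
Subtracting this equality from \eqref{eq:square} with $P=P_n$ gives
\[
  \|x_+\|_{P_n-\bPs}^2=\|x\|_{P_{n+1}-\bPs}^2+\|u+K_{n+1}x\|_{R_{P_n}}^2,
\]
and the right-hand side is positive.
\end{IEEEproof}

Condition (b) is a linear matrix inequality in $\Lambda$. A terminal cost can
thus be tested without solving either Riccati equation. Since (b) does not
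involve $\hat K$, the equivalence also shows that $\bPs$ does not depend on
$\hat K$.

\section{Relation With Known Results}
\label{sec:known}

\subsection{The Original Proof}

Theorem~\ref{thm:main}, including the choice of $\bPs$ as the threshold, is
due to Zanon and Gr\"une. Their proof draws on results about the sign of $R_P$
at all DARE solutions~\cite{Lancaster1986}, about differences of
solutions~\cite{Ran1993}, and about the link between the DARE and the
RDARE~\cite{Ionescu1996}. It orders the solutions, constructs a monotone
iteration by means of the Woodbury identity, and examines the closed-loop
eigenvalues of the limit. When $\Pa$ does not exist, it perturbs $H$ and
passes to the limit. Equation \eqref{eq:convex} takes the place of all these
steps. What remains, namely Lemmas~\ref{lem:definite} and~\ref{lem:reverse},
is little more than the existence of the two matrices named in the theorem.

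A convex combination also appears in \cite[Lemma IV.1]{ZG}, between $\Pa$ and
$\Ps$. Both of these endpoints give singular rotated stage costs. The point of
\eqref{eq:convex} is to make one endpoint strict. The inequality
$H_{-\bPs}\succeq0$ at the other endpoint is proved in~\cite{ZG}, but is used
there only for the comparison with the nonlinear case.

\subsection{Dissipativity and the Nonlinear Case}

Under further technical assumptions, Gr\"une and Zanon \cite[Theorem 3.5]{GZ}
obtain (practical) asymptotic stability for nonlinear systems when the sum of
the terminal cost and a strict storage function is positive semidefinite.
Condition (b) is the linear quadratic counterpart of this hypothesis. They
also propose the required supply, computed for a fixed strictness margin, as
the best storage function \cite[Section III-C]{GZ}. In
\cite[Section V-A]{ZG}, the conditions of the two papers are found to be
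close. Theorem~\ref{thm:converse} shows that (a) and (b) are in fact
equivalent.

The convexity of the set of storage functions goes back to
Willems~\cite{Willems1972}. Moving from a feasible point slightly towards a
strictly feasible one is a standard device of convex analysis, cf.\
\cite[Theorem 6.1]{Rockafellar1970}. Our contribution is the observation that
this device proves Theorem~\ref{thm:main}.

\subsection{Explicit Formulas for Riccati Iterations}

Another route to convergence expresses $P_n-\Ps$ in closed form through a
closed-loop Gramian; see~\cite{Callier1994} for continuous time
and~\cite{DelMoral2021} for discrete time with semidefinite data. In
filtering, this route gives convergence for indefinite initial matrices under
a condition analogous to (a), stated in terms of a dual Riccati equation
\cite[Chapter 14]{Kailath2000}. Like ours, it starts from the stabilizing
solutions of two Riccati equations. It then requires the closed-form
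expression, an identity linking the Gramian to the dual solution, and a
uniform bound on a matrix inverse. These yield explicit convergence rates, but
none of them is needed for Theorem~\ref{thm:main}.

\section{Examples}
\label{sec:examples}

In Example~\ref{ex:scalar} we have $\bar A=\bar B=1/2$, $\bar Q=\bar S=0$ and
$\bar R=-1$, so $\bPs=0$. With $\Lambda_0=0$ and $\Lambda_1=-1$ we get
\[
  H_{\Lambda_t}=\begin{bmatrix}3t&2t\\2t&1+t\end{bmatrix},\qquad
  \Pf+\Lambda_t=\Pf-t .
\]
Let $0<\Pf<1$. At $t=0$ the rotated stage cost is singular, and at $t=1$ the
rotated terminal cost is negative. For $0<t<\Pf$ both are positive definite.

Next, let $x_+=x+u$ and $\ell(x,u)=x^2+(x+u)^2$. Here $\Ric(P)=1$ and $K(P)=1$
for all $P\ne-1$. So $\Ps=1$ is the only DARE solution, and there is no
antistabilizing one. The RDARE gives $\bPs=-1$. With $\Lambda_0=1$ and
$\Lambda_1=0$,
\[
  L_{\Lambda_t}(x,u)=(2-t)x^2+t(x+u)^2,
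\]
and $\Pf+\Lambda_t=\Pf+1-t$. Again \eqref{eq:convex} holds for every
$\Pf>-1$ and all small $t>0$. For $\Pf=-1$ the last input does not affect
$J_N$, and for $\Pf<-1$ the cost is unbounded from below, in agreement with
Theorem~\ref{thm:converse}.

\section{Conclusions}
\label{sec:conclusions}

For unconstrained, controllable, strictly pre-dissipative linear quadratic
problems, $\Pf\succ\bPs$ holds exactly when a single rotation makes both the
stage cost and the terminal cost positive definite. Such a rotation is
obtained as a convex combination of two storage functions. The stability
theorem of Zanon and Gr\"une then follows from the classical argument for
positive definite costs.

\end{document}
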